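# Perturbation, Discretization, and the Complexity of Stable Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth deterministic discrete-time optimal control with nonnegative undiscounted cost and no detectability assumption. We wish to compute $J^+$, the optimal cost of reaching the origin, which is the largest solution of Bellman's equation. Bertsekas proposed adding a small cost $\delta$ per stage and discretizing, and asked what happens as $\delta\downarrow0$.

We assume that the linearized system is controllable along cost-free trajectories, and that nearly optimal trajectories can be kept bounded. The method then converges if the mesh size is $o(\sqrt\delta)$. Its accuracy depends on the dimension $d$ of a manifold away from which the cost grows quadratically; the whole state space always qualifies. The perturbation error is $O(\sqrt\delta)$ for $d=1$ and $O(1/\log^2(1/\delta))$ for $d=2$. Both rates are sharp in the worst case, and for $d\ge3$ there is no uniform rate.

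For fully actuated problems with uniformly coercive costs and bounded second derivatives, we bound the worst-case number of cost evaluations that a deterministic algorithm needs for a small accuracy $\epsilon$. It is polynomial in $1/\epsilon$ with one state variable, $\exp(\Theta(\epsilon^{-1/2}))$ with two, and infinite with three or more. Finally, for a fixed controllable linear system with 15 state variables, no algorithm can approximate $J^+$ to within $1/3$ from the rational coefficients of a quartic sum-of-squares cost.

## 1. INTRODUCTION

We consider the system
$$x_{k+1}=f(x_k,u_k),\qquad k=0,1,\ldots,\tag{1.1}$$
with states in $\mathbb R^n$, controls in $\mathbb R^m$, and a cost per stage $g(x_k,u_k)\ge0$. Throughout, $f$ is $C^1$, $g$ is $C^2$, $f(0,0)=0$, and $g(0,0)=0$. The origin is the destination, and the process stops there. A trajectory is *terminating* if it reaches the origin after some finite number $N$ of steps. For $\delta\ge0$ we put
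$$J_\delta(x)=\inf\ \sum_{k=0}^{N-1}\big(g(x_k,u_k)+\delta\big),\tag{1.2}$$
where the infimum is over all terminating trajectories from $x$. We write $J^+=J_0$.

Without detectability, Bellman's equation
$$J(0)=0,\qquad J(x)=\inf_u\big\{g(x,u)+J(f(x,u))\big\},\quad x\ne0,$$
may have many nonnegative solutions. The smallest is the unrestricted optimal cost, whose optimal policies need not be stable. Bertsekas [Ber17] showed that the largest is $J^+$, and that $J_\delta\downarrow J^+$ as $\delta\downarrow0$. Under our assumptions, $J^+$ is also the optimal cost over all trajectories that converge to the origin. It is thus the nonlinear counterpart of the largest solution of the Riccati equation.

The paper [Ber17] ends by asking how $J^+$ can be computed. It suggests discretizing the problem (1.2) with a small $\delta$, and leaves the limit $\delta\downarrow0$ open. The following example shows a source of difficulty.

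**Example 1.1 (Slow Motion Is Nearly Free).** Let $x_{k+1}=x_k+u_k$ be scalar, with $g(x,u)=u^2$. The best $N$-step trajectory costs $x^2/N$, so $J^+\equiv0$, while for $x\neq0$,
$$J_\delta(x)=\min_{N\ge1}\{x^2/N+N\delta\}\sim2|x|\sqrt\delta .$$
Nearly optimal trajectories are long, and errors that are negligible in one stage add up.

We will see that this example is the worst possible on the line, and that higher dimensions behave very differently. For $0<\delta\le1/2$ define
$$\omega_0(\delta)=\delta\log\frac1\delta,\qquad \omega_1(\delta)=\sqrt\delta,\qquad \omega_2(\delta)=\frac1{\log^2(1/\delta)},\qquad \omega_d(\delta)=1\quad(d\ge3).$$
All our results concern problems that are controllable along cost-free trajectories and have bounded nearly optimal trajectories (Assumption 2.1).

(a) Rounding and interpolation schemes with mesh size $h$ converge to $J^+$ when $\delta\to0$ and $h^2/\delta\to0$ (Section 2).

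(b) If the cost grows quadratically away from a $d$-dimensional manifold, then $J_\delta-J^+=O(\omega_d(\delta))$. One may always take $d=n$ (Section 3).

(c) For $d=n\ge1$ these rates are attained in the worst case over a class of costs with bounded second derivatives. On this class, the best error that a deterministic algorithm can guarantee with $Q$ evaluations of $g$ has order $1/\log^2Q$ when $n=2$, and does not tend to zero when $n\ge3$ (Section 4.1).

(d) More smoothness does not remove the difficulty. For a linear system with a quartic cost, it is undecidable whether $J^+(x)=0$ or $J^+(x)\ge1$ (Section 4.2).

For comparison, Chow and Tsitsiklis [ChT89] found that discounted problems with Lipschitz data have complexity polynomial in the inverse accuracy, in every fixed dimension. Camilli and Grüne [CaG00] combined regularization with discretization to approximate maximal solutions of degenerate Hamilton–Jacobi equations of eikonal type. Reissig and Rungger [ReR19] obtained convergent upper bounds for undiscounted problems by minimax discretization. The preprint [Lim26] studies grid methods near an unstable equilibrium. We know of no earlier sharp rate or complexity bound for $J^+$ in the present nonlinear setting.

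The qualitative difference between dimensions two and three is known in weak KAM theory. The low-dimensional results are due to Mather [Mat03] and to Fathi, Figalli, and Rifford [FFR09], who used a lemma of Ferry [Fer76]. Counterexamples of finite smoothness go back to Whitney [Whi35] and Mather [Mat04]. Our Prop. 3.1 is a sharp quantitative form of Ferry's lemma in the plane, a borderline case where the quantitative Sard estimates of Yomdin [Yom83] give no decay. Isoperimetry was used for a related embedding problem in [BCI06].

Many control problems are known to be undecidable; see [KCG94], [BlT00], [MHC03]. The usual reductions store a computation in the digits of the state. They do not apply directly here, since our controller can alter those digits at almost no cost, as in Example 1.1. (For the effect of small perturbations on such machines, see [AsB01].) We protect the digits with a machine that simulates itself, an idea that comes from Hooper [Hoo66], Gács [Gac86], and [DRS12].

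## 2. DISCRETIZATION OF THE PERTURBED PROBLEM

For a block of controls $\mathbf u=(u_0,\ldots,u_{\ell-1})$ applied in Eq. (1.1) from $x$, let $F(x,\mathbf u)$ be the final state and $G(x,\mathbf u)$ the sum of the $\ell$ stage costs. We fix a set $X_0$ of initial states, and make the following assumption in Sections 2 and 3.

> **Assumption 2.1:**
>
> (a) For some $\ell\ge1$, the Jacobian $\partial F/\partial\mathbf u$ has rank $n$ wherever $G(x,\mathbf u)=0$.
>
> (b) There is a number $R$ such that for all $x\in X_0$ we have $J_1(x)<R$, and for all $\delta\in[0,1]$ the infimum (1.2) can be restricted to trajectories whose states and controls have norm at most $R$.

Part (a) holds, whatever the cost, for controllable linear systems and for single-input systems of the form $y_{k+n}=\phi(y_k,\ldots,y_{k+n-1})+u_k$. Part (b) holds if $J_1$ is bounded on $X_0$ and $g$ tends to infinity at infinity.

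Let $B$ be the set of pairs $(x,\mathbf u)$ in which the state and all controls have norm at most $R+1$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the problem and on $R$, but not on $x\in X_0$ or on the small parameters.

> **Proposition 2.1 (Correction of a Cheap Block):** The functions $\sqrt g$ and $\sqrt G$ are Lipschitz on bounded sets. Moreover, there exist $\bar\eta,\bar\rho\in(0,1/2)$ with the following property. Let $(x,\mathbf u)\in B$ with $G(x,\mathbf u)\le\bar\eta$, and let
> $$\|x'-x\|\le\rho,\qquad \|y'-F(x,\mathbf u)\|\le\rho,\qquad \rho\le\bar\rho.$$
> Then some $\mathbf u'$ satisfies
> $$F(x',\mathbf u')=y',\qquad \|\mathbf u'-\mathbf u\|\le C\rho,\qquad \sqrt{G(x',\mathbf u')}\le\sqrt{G(x,\mathbf u)}+C\rho .$$

**Proof:** On a bounded set, Taylor's formula with a fixed small $s>0$ gives
$$0\le g\big(z-s\nabla g(z)\big)\le g(z)-\tfrac s2\|\nabla g(z)\|^2.$$
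Thus $\|\nabla g\|\le C\sqrt g$, and $\sqrt g$ is Lipschitz on bounded sets. So is $\sqrt G$, which is the Euclidean norm of the vector of square roots of the stage costs.

Near each zero of $G$ in $B$, the implicit function theorem provides $\mathbf u'$ with the first two properties. Finitely many such neighborhoods cover $B\cap\{G\le\bar\eta\}$ when $\bar\eta$ is small. The third property follows from the second. **Q.E.D.**

We call a block *cheap* if $G(x,\mathbf u)\le\bar\eta$, and *expensive* otherwise. The proposition, applied at $(0,\mathbf 0)$, shows that $J^+(x)\le C\|x\|^2$ near the origin. Hence any trajectory that converges to the origin can be made terminating at arbitrarily small extra cost.

> **Definition 2.1:** An *$h$-discretization* is a finite-state problem of the following form. Its states and its controls are finite $h$-dense subsets of the balls of radius $R+1$. States with $\|x\|\le\sqrt\delta$ are terminal. At any other state $x$, a control $u$ is allowed if $\|f(x,u)\|\le R+1$. It costs $g(x,u)+\delta$, and the next state is drawn from a given distribution on the states within distance $h$ of $f(x,u)$. A nonterminal state with no allowed control has infinite cost. The optimal expected cost is denoted by $J_{h,\delta}$.

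This includes nearest-neighbor rounding and multilinear interpolation.

> **Proposition 2.2 (Discretization Error):** There is a constant $C_0$ such that, whenever $C_0h^2\le\delta\le1/C_0$, every $h$-discretization satisfies
> $$|J_{h,\delta}(\bar x)-J_\delta(x)|\le C\Big(\frac h{\sqrt\delta}+\delta\Big)$$
> for all $x\in X_0$ and all grid states $\bar x$ within distance $h$ of $x$. In particular, $J_{h,\delta}(\bar x)\to J^+(x)$ if $\delta\to0$ and $h^2/\delta\to0$.

**Proof:** By taking $C_0$ large, we make $h$, $\delta$, and $h/\sqrt\delta$ as small as needed. If $c_0,\ldots,c_{K-1}\ge0$ have sum at most $R+1$, and $K\le R/\delta$, the Cauchy–Schwarz inequality gives
$$\sum_k\big(\sqrt{c_k}+Ch\big)^2\le\sum_kc_k+\frac{C'h}{\sqrt\delta}.\tag{2.1}$$

*Upper bound.* Take a trajectory from $x$ as in Assumption 2.1(b), with perturbed cost less than both $R$ and $J_\delta(x)+\delta$. It has at most $R/\delta$ steps. Append fewer than $\ell$ steps at the origin, and divide it into blocks $(y_k,\mathbf u_k)$ with costs $c_k$. At most $R/\bar\eta$ blocks are expensive.

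In the finite-state problem we use the following policy. At the start of a cheap block, compute from Prop. 2.1 controls that lead from the current state to $y_{k+1}$. At the start of an expensive block, take $\mathbf u_k$. In either case, round the controls to the grid and apply them.

Let $\rho_k$ be the distance from the current state to $y_k$ at the start of block $k$. For every realization, $\rho_{k+1}\le Ch$ after a cheap block, and $\rho_{k+1}\le C(\rho_k+h)$ after an expensive one. Since the number of expensive blocks is bounded, induction gives $\rho_k\le C'h$ for all $k$. So Prop. 2.1 always applies, and the controls are allowed. Block $k$ has unperturbed cost at most $(\sqrt{c_k}+Ch)^2$, and a terminal state is reached by the end of the last block. Equation (2.1) gives the upper bound.

*Lower bound.* We bound the cost of every possible path of the finite-state problem from $\bar x$. Since $J_\delta(x)<R$, we may assume that the path costs less than $R$. It then terminates within $R/\delta$ steps. Complete its last block using Eq. (1.1) with zero controls. This adds cost $O(\delta)$ and leaves the state within $C\sqrt\delta$ of the origin. The resulting blocks $(y_k,\mathbf u_k)$ and their unperturbed costs $c_k$ satisfy
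$$\|F(y_k,\mathbf u_k)-y_{k+1}\|\le Ch,\qquad \big|\sqrt{G(y_k,\mathbf u_k)}-\sqrt{c_k}\big|\le Ch.$$
Again the number of expensive blocks is bounded.

Now run the true system from $x$. In a cheap block steer exactly to $y_{k+1}$, and in an expensive block use $\mathbf u_k$. As before, all deviations are $O(h)$, and block $k$ costs at most $(\sqrt{c_k}+Ch)^2$. By Prop. 2.1, one more block reaches the origin at cost $O(\delta)$. We have added at most $2\ell$ steps, so Eq. (2.1) gives the lower bound. **Q.E.D.**

## 3. THE PERTURBATION ERROR

It remains to estimate $J_\delta-J^+$. We measure the failure of detectability as follows.

> **Assumption 3.1:** There is a closed $C^1$ submanifold $Z\subset\mathbb R^n$ of dimension $d$ such that $\operatorname{dist}(x,Z)^2\le C\,G(x,\mathbf u)$ for all $(x,\mathbf u)\in B$.

This always holds with $Z=\mathbb R^n$. In a linear-quadratic problem with positive definite control weight, it holds with $\ell=n$ and $Z$ the unobservable subspace.

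Our estimate rests on a packing problem. Call a finite sequence $\{z_i\}$ *$\eta$-spread* if
$$\|z_i-z_j\|^2\ge\eta\,|i-j|\qquad\text{for all }i,j.$$
Note that a subsequence, renumbered consecutively, is still $\eta$-spread.

> **Proposition 3.1 (Spread Sequences):** Let $d\ge1$ and $0<\eta\le1/2$. The largest number $M$ of terms in an $\eta$-spread sequence in $[0,1]^d$ satisfies
> $$c\,\omega_d(\eta)\le M\eta\le C\omega_d(\eta),$$
> with constants depending only on $d$. The lower bound is achieved by a sequence that starts at the origin and has at least two terms.

**Proof:** For $d=1$, the points must be $\sqrt\eta$ apart, and the sequence $z_i=i\sqrt\eta$ is $\eta$-spread. For $d\ge3$, the upper bound follows by comparing the first and last points.

*Lower bound for $d\ge2$.* It suffices to treat $d=2,3$ and small $\eta$. We construct a 1-spread sequence of $2^{dk}$ points in a cube of side $D_k$, starting from $D_0=0$. To pass from $k$ to $k+1$, place $2^d$ translates in the corners of a cube of side
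$$D_{k+1}=2D_k+2^{d(k+1)/2},$$
and list them one after another. Points in different translates are at least $2^{d(k+1)/2}$ apart, so the new sequence is 1-spread. We have $D_k=k2^k$ for $d=2$, and $D_k\le4\cdot8^{k/2}$ for $d=3$. Scaling by $\sqrt\eta$, with the largest $k$ such that $\sqrt\eta D_k\le1$, gives the result.

*Upper bound for $d=2$.* We will show that if $z_1,\ldots,z_M$ is 1-spread in a square of side $D$, and $M\ge2$, then
$$D^2\ge cM\log^2M.\tag{3.1}$$
After scaling, this gives $M\eta\le C/\log^2M$, which suffices when $M\ge\eta^{-1/2}$. In the remaining case, $M\eta\le\sqrt\eta\le C\omega_2(\eta)$.

For $x\in\mathbb R^2$, let $z_{\nu(x)}$ be a nearest point of the sequence, and let $r(x)$ be its distance from $x$. Define
$$W_i(x)=\min_j\big\{|i-j|+8\|x-z_j\|^2\big\},\qquad \Omega_i(t)=\{x\mid W_i(x)<t\}.$$
Suppose the minimum is attained at $j$, and put $s=\|x-z_j\|\ge r(x)$. Then $|j-\nu(x)|\le(s+r(x))^2\le4s^2$. Comparing the terms $j$ and $\nu(x)$ in the minimum gives $8s^2\le4s^2+8r(x)^2$, so $s\le\sqrt2\,r(x)$. Consequently,
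$$\|\nabla W_i\|\le23\,r\quad\text{almost everywhere},\tag{3.2}$$
$$x\in\Omega_i(t)\quad\Longrightarrow\quad r(x)^2<t/8\ \text{ and }\ |i-\nu(x)|<t.\tag{3.3}$$

Let $A(t)=\min_i\operatorname{area}\Omega_i(t)$. By Eq. (3.2), the coarea formula, and the isoperimetric inequality,
$$23\int_{\Omega_i(2t)}r\,dx\ \ge\ \int_t^{2t}\operatorname{length}\partial\Omega_i(\tau)\,d\tau\ \ge\ t\sqrt{4\pi A(t)}.\tag{3.4}$$

Fix $i$, a number $T=2^k\le M$, and an interval of $T$ consecutive indices containing $i$. For $t=2^j$ with $0\le j<k$, choose $T/t$ indices $i'$ in this interval, spaced $t$ apart. Since $W_i\le W_{i'}+|i-i'|$, the sets $\Omega_{i'}(2t)$ lie in $\Omega_i(2T)$. By Eq. (3.3), they also lie in $\{r<\sqrt t\}$, and no point belongs to more than four of them. Adding Eq. (3.4) over $i'$ and dividing by $\sqrt t$, we get
$$\int_{\Omega_i(2T)\cap\{r<\sqrt t\}}\frac r{\sqrt t}\,dx\ \ge\ cT\sqrt{A(t)/t}.$$

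We now sum over $j$. At each point, the integrands form part of a geometric series with sum less than 4. Hence the numbers $a_j=\sqrt{A(2^j)/2^j}$ satisfy
$$a_{k+1}^2\ge c_1\sum_{j=0}^{k-1}a_j\qquad\text{whenever }2^k\le M.$$
Also $a_j^2\ge\pi/8$, since $\Omega_i(t)$ contains a disc of radius $\sqrt{t/8}$. Put $\beta=\min\{1/5,c_1/6\}$. Then $a_j\ge\beta j$ for $j\le3$. Since $k(k-1)/2\ge(k+1)^2/6$ for $k\ge3$, induction gives $a_{k+1}\ge\beta(k+1)$ whenever $2^k\le M$.

Choosing $T\le M<2T$, we obtain $A(2T)\ge cM\log^2M$. On the other hand, $2D^2\ge M-1$, so Eq. (3.3) places $\Omega_i(2T)$ in a square of side $3D$. This proves Eq. (3.1). **Q.E.D.**

We next show that a large perturbation error produces a long spread sequence in $Z$.

> **Proposition 3.2 (Rate of Convergence):** Under Assumptions 2.1 and 3.1,
> $$0\le J_\delta(x)-J^+(x)\le C\omega_d(\delta),\qquad x\in X_0,\quad 0<\delta\le1/2.$$

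**Proof:** The case $d\ge3$ is immediate, so let $d\le2$. Take any trajectory from $x$ as in Assumption 2.1(b). Pad it at the origin and divide it into blocks $(y_k,\mathbf u_k)$ with costs $c_k$. It suffices to prove that $J_\delta(x)-\sum_kc_k\le C\omega_d(\delta)$. Put
$$v_k=\min_{j\le k}J_\delta(y_j),\qquad \Delta_k=v_k-v_{k+1}.$$
Then $\sum_k\Delta_k=J_\delta(x)<R$. If $\Delta_k>0$, we have $v_{k+1}=J_\delta(y_{k+1})$. Since $J_\delta(y_k)\le c_k+\ell\delta+J_\delta(y_{k+1})$, it follows that
$$0\le\Delta_k\le c_k+\ell\delta.\tag{3.5}$$

Let $S(\eta)$ be the sum of $\Delta_k$ over the blocks with $c_k\le\eta$. Let $\theta(\eta)$ equal $\eta$ if $d=0$, and $\omega_d(\eta)$ if $d=1,2$, extended as a constant for $\eta\ge1/2$. We claim that
$$S(\eta)\le C\theta(\eta),\qquad\eta\ge\delta.\tag{3.6}$$

Since $S(\eta)<R$, we may assume that $\eta\le\bar\eta$. Let $I=\{k\mid c_k\le\eta,\ \Delta_k>0\}$, and take $j<k$ in $I$. If $\rho=\|y_j-y_k\|\le\bar\rho$, Prop. 2.1 lets us go from $y_j$ to $y_{k+1}$ in one block. Thus
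$$v_j\le J_\delta(y_j)\le(\sqrt\eta+C\rho)^2+\ell\delta+v_{k+1},$$
and so $v_j-v_k\le C(\eta+\rho^2)$. This also holds for $\rho>\bar\rho$, because $v_j<R$. By Assumption 3.1, each $y_k$ with $k\in I$ is within $C\sqrt\eta$ of a point $z_k\in Z$. Therefore
$$|v_j-v_k|\le C_1\big(\eta+\|z_j-z_k\|^2\big),\qquad j,k\in I.\tag{3.7}$$

Choose a maximal set $k_1<\cdots<k_M$ in $I$ whose values $v_{k_a}$ are pairwise at least $2C_1\eta$ apart. The intervals $(v_{k+1},v_k]$, $k\in I$, are disjoint. By maximality and Eq. (3.5), each lies within $C\eta$ of a chosen value. Hence $S(\eta)\le CM\eta$.

By Eq. (3.7), the sequence $z_{k_1},\ldots,z_{k_M}$ is $\eta$-spread. It lies in a fixed compact part of $Z$. If $d=0$, this part is finite, so $M\le C$. Otherwise it is covered by finitely many Lipschitz images of $[0,1]^d$. One of them contains at least $cM$ of the points, and preimages of these points form a $c\eta$-spread sequence. Proposition 3.1 now gives Eq. (3.6).

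Finally, Eq. (3.5) implies that $\Delta_k-c_k\le\Delta_k\,\ell\delta/(c_k+\ell\delta)$. Grouping the blocks dyadically by their costs, we obtain
$$J_\delta(x)-\sum_kc_k\le C\sum_{j\ge0}2^{-j}S(2^j\delta)\le C\sum_{j\ge0}2^{-j}\theta(2^j\delta).$$
The last sum is $O(\delta\log(1/\delta))$ for $d=0$, and $O(\sqrt\delta)$ for $d=1$. For $d=2$, the terms with $2^j\le\delta^{-1/2}$ contribute $O(\omega_2(\delta))$, and the others contribute $O(\sqrt\delta)$. **Q.E.D.**

Together, Props. 2.2 and 3.2 show that the choice $\delta=h$ gives, for small $h$,
$$|J_{h,h}(\bar x)-J^+(x)|\le C\big(\sqrt h+\omega_d(h)\big).\tag{3.8}$$

We also obtain a rate for value iteration started from the function that is $0$ at the origin and $\infty$ elsewhere. Its $N$th iterate is the optimal cost of terminating within $N$ steps. A trajectory with perturbed cost at most $J^+(x)+2C\omega_d(\delta)$ has at most $2C\omega_d(\delta)/\delta$ steps. So the error of the $N$th iterate is $O(1/N)$ for $d=1$, and $O(1/\log^2N)$ for $d=2$.

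## 4. LOWER BOUNDS

We now show that the slow rates above come from the problem itself, and not from the method.

### 4.1. Costs with Bounded Second Derivatives

Let $f(x,u)=u$ and $X_0=[0,1]^n$. Fix a constant $L$, sufficiently large in terms of $n$. Let $\mathcal G_n$ be the class of nonnegative $C^2$ functions on $\mathbb R^{2n}$ with
$$g(0)=0,\qquad\|\nabla^2g(z)\|\le L,\qquad g(z)\ge\|z\|^2/L-L.$$
Assumptions 2.1 and 3.1 hold with $\ell=1$, $d=n$, and a common $R$. The functions $\sqrt g$ have a common Lipschitz constant, and in Prop. 2.1 we have $\mathbf u'=y'$. Thus all the preceding constants are uniform over $\mathcal G_n$.

Consider deterministic algorithms that are given $x\in X_0$, evaluate $g$ and its derivatives at no more than $Q$ adaptively chosen points, and return an estimate of $J^+(x)$. Let $E_n(Q)$ be the infimum of their worst-case errors over $\mathcal G_n$ and $X_0$.

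> **Proposition 4.1 (Sharpness and Complexity):** Let $n\ge1$.
>
> (a) For $0<\delta\le1/2$,
> $$c\,\omega_n(\delta)\le\sup_{g\in\mathcal G_n,\ x\in X_0}\big(J_\delta(x)-J^+(x)\big)\le C\omega_n(\delta).$$
>
> (b) For all large $Q$,
> $$\frac cQ\le E_1(Q)\le\frac C{Q^{1/4}},\qquad \frac c{\log^2Q}\le E_2(Q)\le\frac C{\log^2Q},\qquad E_n(Q)\ge c\quad(n\ge3).$$

**Proof:** The upper bounds follow from Prop. 3.2 and Eq. (3.8), since an $h$-discretization can be built from $O(h^{-2n})$ values of $g$.

For the lower bounds, Prop. 3.1 provides an $\eta$-spread sequence $x_0=0,x_1,\ldots,x_N$ in $X_0$ with $N\eta\ge c\,\omega_n(\eta)$. Put $z_0=(0,0)$ and $z_i=(x_i,x_{i-1})$ for $i\ge1$. These points are at least $\sqrt\eta$ apart. Let $e(z)$ be the distance from $z$ to the nearest of them.

By mollifying indicator functions, we obtain smooth functions $\chi_j$, $j\ge0$, with values in $[0,1]$ and second derivatives $O(4^{-j}/\eta)$, such that $\chi_j=0$ where $e\le2^j\sqrt\eta$ and $\chi_j=1$ where $e\ge2^{j+1}\sqrt\eta$. Let $\phi$ be smooth with values in $[0,1]$, supported in the ball of radius $1/3$, with $\phi(0)=1$. For an index set $A$ containing $0$, define
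$$g_A(z)=\eta+\eta\sum_{j\ge0}4^j\chi_j(z)-\eta\sum_{i\in A}\phi\Big(\frac{z-z_i}{\sqrt\eta}\Big).$$
At each point, at most one summand has nonzero derivatives. Outside the balls of radius $\sqrt\eta/3$ around the $z_i$ with $i\in A$, we have
$$g_A\ge\max\{\eta,\ e^2/16\}.\tag{4.1}$$
It follows that $g_A\in\mathcal G_n$.

Let $N_A$ be the number of indices outside $A$. We claim that for the cost $g_A$,
$$\eta N_A/129\le J^+(x_N)\le\eta N_A.\tag{4.2}$$
The trajectory $x_N,\ldots,x_0$ gives the upper bound.

For the lower bound, take a trajectory $y_0=x_N,\ldots,y_K=0$ of cost $T$. Let $z_{i_k}$ be a point nearest to $(y_k,y_{k+1})$, at distance $e_k$. Set $i_{-1}=N+1$, $i_K=0$, and $e_{-1}=e_K=0$. Each index $i\in\{1,\ldots,N\}$ is either *visited*, meaning $i=i_k$ for some $k$, or *skipped*, meaning $i_{k+1}<i<i_k$ for some $k$.

By Eq. (4.1), at most $T/\eta$ indices outside $A$ are visited. If $s\ge1$ indices are skipped between $k$ and $k+1$, then
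$$e_k+e_{k+1}\ge\|x_{i_k-1}-x_{i_{k+1}}\|\ge\sqrt{\eta s},$$
so one of the two steps costs at least $\eta s/64$. Each step is charged at most twice in this way. Hence at most $128T/\eta$ indices are skipped, and Eq. (4.2) follows.

(a) Take $\eta=\delta$, and let $A$ contain all indices, so that $J^+(x_N)=0$. In the perturbed problem every visit costs at least $\eta$. The preceding count gives $J_\delta(x_N)\ge N\eta/129$.

(b) Take $\eta=c'/Q^2$, with the constant $c'$ so small that $N\ge258Q$. Run the algorithm on $g_{\{0\}}$ and $x_N$. Let $A$ consist of $0$ and all indices $i$ such that no query lies within distance $\sqrt\eta/3$ of $z_i$. Then $N_A\le Q$, and the algorithm gives the same answer for $g_A$. By Eq. (4.2), the two true values differ by at least $N\eta/258\ge c\,\omega_n(\eta)$. This gives the three lower bounds. **Q.E.D.**

Thus, in the plane, accuracy $\epsilon$ takes $\exp(\Theta(\epsilon^{-1/2}))$ evaluations, and the method proposed in [Ber17] has the optimal order of error.

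The same costs show that the scale $h^2$ in Prop. 2.2 cannot be lowered uniformly over $\mathcal G_3$. The three-dimensional sequence of Prop. 3.1 consists of consecutive groups of $8^j$ points, each of diameter at most $h=7\sqrt{8^j\eta}$. An $h$-discretization may round every point of a group to the member with the smallest index. For $g_{\{0\}}$ this gives $J_{h,\delta}(\bar x_N)\le C(8^{-j}+\delta/h^2)$, whereas $J^+(x_N)\ge c$.

### 4.2. Quartic Costs

The costs of Section 4.1 have detail at arbitrarily small scales, which a fixed polynomial cannot have. We will generate such detail dynamically, with a machine that resembles the Tower of Hanoi.

There are three *pegs*, numbered $0,1,2$, and nine *instructions*. The instruction $\mathrm{Move}(p,q)$, $p\ne q$, uses pegs $p$ and $q$. The instruction $\mathrm{Pass}(p)$ uses peg $p$. There are thirty *modes*: $\mathrm{Read}(p)$ for each peg $p$, and $(\sigma,p)$ for each instruction $\sigma$ and peg $p$. The *home* of $\mathrm{Read}(p)$ is $p$. The home of $(\sigma,p)$ is the first peg that $\sigma$ does not use.

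Let $\lambda=1000$ and $b=4\lambda^2$. A *card* is a pair $a=(\mu,s)$ consisting of a mode and a count $s\in\{0,\ldots,b\}$. There are fewer than $500^3$ cards, so we may assign them distinct vectors $v_a\in\{0,2,\ldots,998\}^3$. For $Y$ in the cube $H=[0,1]^3$ we write
$$aY=(v_a+Y)/\lambda,$$
and view this point as the card $a$ lying on top of the stack $Y$. The cubes $aH\subset H$ are at least $1/\lambda$ apart.

*Reading* a card $a=(\mu,s)$ on peg $p$ produces a mode $\nu$ and a card $a'=(\mu',s')$ as follows.

| Case | Condition | $\nu$ | $\mu'$ |
|---|---|---|---|
| (i) | $\mu$ has home $q\ne p$ | $(\mathrm{Move}(p,q),q)$ | $\mu$ |
| (ii) | $\mu=\mathrm{Read}(p)$ | $(\mathrm{Pass}(p),p)$ | $\mu$ |
| (iii) | $\mu=(\sigma,q)$ has home $p$ | $(\sigma,p)$ | $\mathrm{Read}(q)$ |

If $s=b$, the card is *full* and $s'=0$. Otherwise $s'=s$.

A *configuration* is a point of $\mathbb R^{10}$, consisting of a mode, coded as an integer, and three stacks $Y_0,Y_1,Y_2\in\mathbb R^3$. There are two kinds of *step*, and in both $Y$ denotes a point of $H$.

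- A *read step*, in mode $\mathrm{Read}(p)$, requires $Y_p=aY$. It replaces this stack by $a'Y$ and the mode by $\nu$. The step is an *output* if $a$ is full.
- An *execute step*, in mode $(\sigma,p')$, performs $\sigma$ and changes the mode to $\mathrm{Read}(p')$.
  - $\mathrm{Move}(p,q)$ requires $Y_p=aY$ and $Y_q\in H$. It replaces these stacks by $Y$ and $aY_q$.
  - $\mathrm{Pass}(p)$ requires $Y_p=(\mathrm{Read}(p),t)\,a\,Y$. It reads $a$ on peg $p$, and replaces the stack by $(\nu,t')\,a'\,Y$. Here $t'=\min\{t+1,b\}$ if $a$ is full, and $t'=t$ otherwise.

Stacks that are not mentioned are arbitrary and remain unchanged.

A *run* is a sequence of steps $S_k\to S_k'$. Its *jumps* are the differences $S_{k+1}-S_k'$, and its *energy* is the sum of their squared norms. The next proposition shows that arbitrarily small jumps can produce any number of outputs, while small energy cannot.

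> **Proposition 4.2 (A Machine That Simulates Itself):**
>
> (a) A finite run with energy $E$ has at most $2+8\lambda^2E$ outputs.
>
> (b) For each $j\ge0$ there is an infinite run, with all stacks in $H$, that has infinitely many outputs. Its nonzero jumps have norm at most $2\lambda^{-j}$, and are at least $2^j$ steps from each other and from the start.

**Proof:** (a) We use induction on the number of steps. If some jump has norm at least $1/(2\lambda)$, split the run there and add the bounds for the two parts. The energy of this jump pays for the extra term 2.

Assume now that all jumps are smaller than $1/(2\lambda)$. They preserve the mode, so read and execute steps alternate. We may assume that there is a read step, and discard the steps before the first one and after the last one. What remains is a sequence of *rounds*, each a read step followed by an execute step, and then a final read step.

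Call the first card read the *leader*, and follow it as its mode and count change. According to the case in the table, a round acts as follows.

(i) It moves the leader to its home peg.

(ii) It lets the leader read the card beneath it, and gives the leader the resulting mode.

(iii) It performs the instruction in the leader's mode $(\sigma,q)$, on pegs other than the leader's, and gives the leader the mode $\mathrm{Read}(q)$.

In each case, the next read step is on the leader's peg. At most two jumps occur between successive steps that examine the leader. These cannot cross the gap between two cubes $aH$. So every card read in a read step is the leader, with the mode and count just described.

Define the *reduced stacks* by removing the leader $a$, that is, by applying $Y\mapsto\lambda Y-v_a$ on its peg. Read steps, and execute steps of type (i), do not change the reduced stacks. An execute step of type (ii) or (iii) acts on them exactly as a read or execute step, respectively. The initial and final modes of this reduced step are those of the leader before and after the round.

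These reduced steps form a shorter run, possibly empty. Two rounds of type (i) cannot be consecutive. So each jump of the reduced run is a sum of at most four original jumps, each enlarged by a factor of at most $\lambda$. The reduced energy is therefore at most $4\lambda^2E=bE$.

An output of the original run resets the leader's count from $b$ to $0$. The count increases only at outputs of the reduced run, and then by at most one. If the two runs have $K$ and $K'$ outputs, the induction hypothesis thus gives
$$K\le1+\frac{K'}b\le1+\frac{2+8\lambda^2bE}b\le2+8\lambda^2E.$$

(b) We construct runs with the further property that each nonzero jump occurs just before a read step, and changes only the stack to be read.

For $j=0$, start in mode $\mathrm{Read}(0)$ with two cards $(\mathrm{Read}(0),b)$ on top of peg 0. Perform one round, which includes an output. Then restore the stack on peg 0 by a jump, and repeat.

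Given the run for $j$, put a new card on top of peg 0 in its initial configuration. Give this card the initial mode of that run and the count 0, and start the machine in mode $\mathrm{Read}(0)$. By the description of the rounds in part (a), the machine reproduces the given run as its reduced run, provided that we reproduce the jumps.

If the given run jumps before reading on peg $p$, we make this jump just before the round of type (ii) that performs the reading. At that moment the leader is on peg $p$ and is about to be read. The jump therefore has the required form, and is $\lambda$ times smaller. Each step of the given run takes at least two new steps, and every $b$ of its outputs produce a new output. **Q.E.D.**

We combine this with Minsky's theorem [Min67]: there is a fixed two-counter machine for which it is undecidable whether it halts when started with counter values $(i,0)$.

> **Proposition 4.3 (Undecidability):** There exist an integer $M$, a rational state $x^*\in\mathbb R^{15}$, and a computable sequence of costs $g_i$ for the linear system
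> $$f(x,u)=y,\qquad x\in\mathbb R^{15},\quad u=(y,w)\in\mathbb R^{15}\times\mathbb R^M,$$
> with the following properties.
>
> (a) Each $g_i$ is a sum of squares of rational polynomials of degree at most two, vanishes at the origin, and tends to infinity at infinity. In particular, Assumption 2.1 holds with $X_0=\{x^*\}$.
>
> (b) For the cost $g_i$, we have $J^+(x^*)=0$ if the counter machine halts on input $i$, and $J^+(x^*)\ge1$ otherwise.
>
> Hence no algorithm computes $J^+(x^*)$ to within $1/3$ from the coefficients of the cost.

**Proof:** We run the two machines side by side. A computation that halts after $s$ steps earns one free jump of size $2^{-s}$ in the card machine. We will see that faking such a computation costs about as much as the jump is worth.

*The counter machine.* Code a configuration with integer control state $q$ and counters $n_1,n_2$ as $z=(q,2^{-n_1},2^{-n_2})$. It lies in one of the *pieces* $\{q\}\times I_1\times I_2$, where each $I_j$ is $\{1\}$ or $[0,1/2]$. Distinct pieces are at least $1/2$ apart. On each nonhalting piece, the transition is a rational affine map $\Phi$ with Lipschitz constant at most 2. Let $z_0$ code the initial configuration for input $i$.

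*The cost-free transitions.* Write $x=(S,z,r,\kappa)\in\mathbb R^{10}\times\mathbb R^3\times\mathbb R\times\mathbb R$, and put $x^*=(0,0,0,4)$. Let $P$ consist of the following pairs $(x,x')$.

- *Start pairs:* $x=x^*$ and $x'=(S,z_0,1,3)$, where $S$ is any configuration with stacks in $H$.
- *Working pairs:* there is a step $S\to\bar S$ with stacks in $H$, the point $z$ lies in a piece, $0\le r\le1$, and $\kappa\in\{1,2,3\}$. We have $\kappa'=\kappa-1$ if the step is an output, and $\kappa'=\kappa$ otherwise. In addition, one of the following holds.
  - *Count:* $z$ is nonhalting, and $(S',z',r')=(\bar S,\Phi(z),r/2)$.
  - *Reset:* $(S',z',r')=(\bar S,z_0,1)$.
  - *Reward:* $z$ is halting, $\|S'-\bar S\|_\infty\le r$, and $(z',r')=(z_0,1)$.
- *End pairs:* $x'=0$, and $x$ has $\kappa=0$ and lies in a fixed rational box containing the origin and all the states above.

The set $P$ is a finite union of rational polytopes. The number of their vertices does not depend on $i$, and the norms of the vertices are bounded independently of $i$.

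*The halting case.* Suppose that the counter machine halts after $s$ steps. Take the run of Prop. 4.2(b) with $2\lambda^{-j}\le2^{-s}$ and $2^j\ge s+1$. After a start pair, follow this run up to its third output. In the $s+1$ steps before each jump, use $s$ count pairs and then a reward pair, which makes the jump. Use reset pairs elsewhere, and finish with an end pair. This is a path from $x^*$ to $0$ with all its transitions in $P$.

*The nonhalting case.* Consider any path from $x^*$ to $0$, and let $E$ be the sum of the squared distances of its transitions from $P$. We claim that $E\ge10^{-11}$, and we may assume that $E<1/4$.

Replace the transitions by nearest pairs $(x_k,x_k')\in P$. The mismatches $e_k=\|x_{k+1}-x_k'\|$ satisfy $\sum_k e_k^2\le4E<1$. Hence the integer coordinate $\kappa$ agrees between consecutive pairs, starts at 4, and ends at 0. The first pair is thus a start pair, and it is followed by working pairs that contain three outputs.

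Consider a reward pair, with its value $r$. Suppose that $s$ count pairs separate it from the preceding start, reset, or reward pair, and let $e$ be the largest of the $s+1$ intervening mismatches. Since the true computation never halts, $z$ must at some time lie in a different piece from the true configuration. At the first such time their distance is at most $2^{s+1}e$. Thus $2^{s+1}e\ge1/2$, and
$$r\le2^{-s}+2e\le6e.$$
Different reward pairs use different mismatches, so the sum of $r^2$ over the reward pairs is at most $144E$.

The steps $S\to\bar S$ form a run with three outputs. Its $k$th jump has norm at most $e_k$, plus $\sqrt{10}\,r$ at a reward pair. Its energy is therefore at most $8E+20\cdot144E<3000E$. Proposition 4.2(a) gives $24000\lambda^2E\ge1$, which proves the claim.

*The polynomial.* List the vertices $v_1,\ldots,v_M$ of the polytopes, repeating shared vertices, and counting $\{(0,0)\}$ as a polytope. Write $a\not\sim a'$ if the indices belong to different polytopes. Define
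$$\tilde g(x,y,w)=\Big\|(x,y)-\sum_aw_a^2v_a\Big\|^2+\Big(1-\sum_aw_a^2\Big)^2+\sum_{a\not\sim a'}(w_aw_{a'})^2.$$
This function tends to infinity at infinity. If $(x,y)\in P$, it vanishes for some $w$. Conversely,
$$\operatorname{dist}\big((x,y),P\big)^2\le C\tilde g(x,y,w),\tag{4.3}$$
with $C$ independent of $i$.

To prove this, let $\epsilon=\sqrt{\tilde g}$. If $\epsilon>1/2$, then $\|(x,y)\|\le C\epsilon$, and $(0,0)\in P$. If $\epsilon\le1/2$, the largest weight $w_a^2$ is at least $1/(2M)$. Each weight with $a'\not\sim a$ is then at most $2M\epsilon^2$. Deleting those weights, and rescaling the others to have sum one, changes the weights by $O(\epsilon)$. This gives a point of $P$ within $O(\epsilon)$ of $(x,y)$.

Finally, multiply $\tilde g$ by a fixed integer square exceeding $10^{11}C$, with $C$ from Eq. (4.3). Translate $w$ by the unit vector associated with the polytope $\{(0,0)\}$, so that the cost vanishes at the origin. The resulting $g_i$ satisfies (a) and (b). **Q.E.D.**

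For these problems and any rational $\delta>0$, the value $J_\delta(x^*)$ *is* computable. Indeed, only trajectories of at most $1+g_i(x^*,0)/\delta$ steps matter, so Tarski's decision procedure applies. The discretized values also converge to $J^+(x^*)$, by Prop. 2.2. What no algorithm can do is find a $\delta$ that is small enough.

## 5. CONCLUDING REMARKS

We have answered the discretization question of [Ber17] for smooth problems that satisfy Assumption 2.1. Once $\delta$ is fixed, a mesh size polynomial in $\delta$ suffices. The difficulty lies in the choice of $\delta$. For accuracy $\epsilon$, a power of $\epsilon$ is enough when the undetectable part has dimension at most one. In dimension two, a value of order $\exp(-C/\sqrt\epsilon)$ is enough, and this order can be necessary. In higher dimensions there is no uniform choice, and with 15 state variables there is no computable choice even for quartic costs.

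Our upper bounds do not cover hard control constraints or the stopping example of [Ber17]. Our lower bounds apply to any class of problems that contains those of Section 4. We do not know whether polynomial costs admit a faster rate in the plane, whether randomized algorithms can improve on Prop. 4.1(b), or what the smallest dimension is in Prop. 4.3.
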